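# Convergence rates of LQ gains for a mixed-FEM model of port-Hamiltonian systems, and their dependence on the boundary damper.

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how fast linear quadratic (LQ) feedback gains converge when they are computed on the mixed finite element model of Mora and Morris for boundary-damped port-Hamiltonian systems. The state cost is the energy, and there are finitely many distributed actuators. For Lipschitz physical parameters and actuators of regularity $0<r\le 3/2$, the $L^2$ error of the gain is $O(h^{2r/3})$. For $C^2$ parameters and distinct wave speeds, we prove a dichotomy, decided by one matrix Lyapunov equation built from the damper and the travel times. If its solution is diagonal, the error is $O(h^{\min\{r,1\}})$. Otherwise, the exponent $2r/3$ cannot be improved. The wave equation always belongs to the first case. The piezoelectric beam of Mora and Morris belongs to the second, unless its two damping constants lie on an explicit ray or curve. When these two systems are driven by a force on a subinterval, the root mean square of the error over the length of the subinterval has exact order $h^{1/2}$ in the first case and $h^{1/3}$ in the second.

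## 1 Introduction.

The LQ gain of a partial differential equation is usually computed on a finite-dimensional model. The computed gains converge if the models and their adjoints converge and are uniformly exponentially stable [11, 12, 18]. For boundary-damped waves, standard finite differences and finite elements lack this uniformity. Mixed finite elements (MFEM), also studied as order-reduction schemes, restore uniform stability and observability [2, 6, 14]. Recent work characterizes uniformly observable one-cell schemes [1] and treats variable coefficients together with time discretization [3]. Mora and Morris [17] extended the MFEM to port-Hamiltonian systems with variable parameters. They illustrate its stability on a piezoelectric beam, and they observe the convergence of its LQ gains numerically on a wave equation, with the energy as state cost. This raises the question of whether the same design is equally accurate for the beam.

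Convergence rates for Riccati equations are known in several settings, see [12], the results for analytic semigroups in [5, 13], and those for compact weights in [7]. Here the semigroup is not analytic and the weight is not compact. A natural benchmark is the classical error $O(h^{2r/3})$ of second-order schemes for hyperbolic problems with data of regularity $r$ [4], which is caused by phase errors. However, the Riccati operator is quadratic in the trajectories, and quadratic quantities can be insensitive to phase errors, as is known in semiclassical computation [15]. To our knowledge, no rate has been established for the gains of [17].

On the other hand, multiplier functionals are commonly used to bound decay rates [16, 17], and so are functionals that are diagonal in the characteristic variables [9]. We find that the accuracy of the gains depends on whether one such functional is exact, in the sense that its derivative equals minus twice the energy up to terms coupling different characteristics.

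In this work, we first reduce the gain error to the error of the open-loop energy Gramian, with bounds in both directions. For Lipschitz parameters this gives the rate $h^{2r/3}$, $0<r\le3/2$ (Theorem 1). We then assume $C^2$ parameters and distinct wave speeds. If an exact multiplier exists, the rate improves to $h^{\min\{r,1\}}$ (Theorem 2). If none exists, the exponent $2r/3$ is sharp (Theorem 3). The existence of an exact multiplier is an algebraic condition, which we solve for the piezoelectric beam. Finally, we prove the nodal convergence of the gains observed in [17].

## 2 Boundary-damped port-Hamiltonian systems and their LQ gains.

As in [17], consider a state $z=(q,p)$, with $q,p$ of size $n$, and its effort $e=(e^q,e^p)=\Theta z$, governed by

$$
\partial_t z=P_1\partial_x(\Theta z)+Bu,\qquad P_1=\begin{bmatrix}0&A\\A^\top&0\end{bmatrix},\qquad x\in[0,\ell],\tag{1}
$$

$$
e^p(0)=0,\qquad A^\top e^q(\ell)=-Ke^p(\ell).\tag{2}
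$$

All coefficients are real, $A$ is invertible, and $K=K^\top>0$. The matrix $\Theta=\operatorname{diag}(\Theta_q,\Theta_p)$ is diagonal, with strictly positive Lipschitz entries on $[0,\ell]$. We use the unweighted inner product of $X=L^2(0,\ell;\mathbb C^{2n})$, so the energy is $\mathcal H=\frac12\langle\Theta z,z\rangle$. The operator $B:\mathbb C^l\to X$ is identified with its $l$ columns.

Let $\mathcal V$ be the space of $H^1$ functions satisfying (2). It contains no nonzero constant. Hence $\mathcal Az=P_1(\Theta z)'$, with $D(\mathcal A)=\Theta^{-1}\mathcal V$, is invertible, and $\|\mathcal Az\|$ is equivalent to $\|z\|_{H^1}$. This operator dissipates the energy and generates a semigroup $S(t)$, which is exponentially stable by Lemma 1 below.

The cost is $\int_0^\infty(2\mathcal H+|u|^2)\,dt$. Other positive scalar weights reduce to these by scaling $u$. By [10, Chapter 6], the minimal cost is $\langle\Pi z(0),z(0)\rangle$, where $\Pi$ is the unique bounded nonnegative solution of

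$$
\langle\Pi\mathcal Az,y\rangle+\langle\Pi z,\mathcal Ay\rangle+\langle\Theta z,y\rangle=\langle F^*z,F^*y\rangle,\qquad F=\Pi B,\qquad z,y\in D(\mathcal A).\tag{3}
$$

The optimal control $u=-F^*z$ is exponentially stabilizing. We call $F$ the *gain*. The *energy Gramian*

$$
G=\int_0^\infty S(t)^*\Theta S(t)\,dt
$$

solves (3) with zero right-hand side, and $0\le\Pi\le G$.

**Definition 1.** For $0<r\le1$, let $X^r$ be the space on which

$$
\|z\|_r=\sup_{0<t\le1}t^{-r}\inf_{y\in D(\mathcal A)}\big(\|z-y\|+t\|\mathcal Ay\|\big)
$$

is finite. For $1<r\le3/2$, let $X^r=\mathcal A^{-1}X^{r-1}$, with $\|z\|_r=\|\mathcal Az\|_{r-1}$.

These are Besov-type spaces, and $X^1=D(\mathcal A)$. Functions of bounded variation belong to $X^{1/2}$, as one sees by mollifying at scale $t$ and cutting off near the ends. In particular, for $v\in\mathbb R^{2n}$, the *patch actuators*

$$
B_\xi=v\,\mathbf 1_{(0,\xi)},\qquad 0<\xi<\ell,
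$$

form a bounded subset of $X^{1/2}$.

## 3 The mixed-FEM model.

Let $h=\ell/N$ and $x_k=kh$. Denote by $X_N$ the piecewise constant functions, by $\pi_N$ the orthogonal projection onto $X_N$, and by $\mathcal V_N$ the continuous piecewise linear functions in $\mathcal V$. On each cell, let $\Theta_N$ equal the value of $\Theta$ at some point of that cell. The right endpoint is used in [17], but the choice does not affect our results.

The map $\pi_N:\mathcal V_N\to X_N$ is bijective. Indeed, the dimensions agree, and $\pi_Ne=0$ gives $e(x_k)=(-1)^ke(0)$, so that $e=0$ by (2). The *effort* of $z\in X_N$ is the function $e\in\mathcal V_N$ with $\pi_Ne=\Theta_Nz$. The model of [17, Proposition 1] can then be written as

$$
\dot z=\mathcal A_Nz+B_Nu,\qquad \mathcal A_Nz=P_1e',\qquad B_N=\pi_NB,\tag{4}
$$

with energy $\frac12\langle\Theta_Nz,z\rangle$. We define $S_N$, $G_N$, $\Pi_N$ and $F_N=\Pi_NB_N$ as in Section 2.

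Throughout, $N$ is sufficiently large, and $c,C$ are positive constants independent of $N$. We write $a_N\asymp b_N$ if $cb_N\le a_N\le Cb_N$. All lemmas are proved in the Appendix.

**Lemma 1.** *There is $\alpha>0$ such that $\|S(t)\|+\|S_N(t)\|\le C\mathrm e^{-\alpha t}$. For $z\in X_N$, the effort of $S_N(t)z$ satisfies*

$$
\int_0^\infty\|e(t)\|^2dt\le C\|z\|^2.\tag{5}
$$

*For $z\in D(\mathcal A)$, the effort of $S(t)z$ satisfies $\int_0^\infty(|e(0,t)|^2+|e(\ell,t)|^2)\,dt\le C\|z\|^2$.*

Estimate (5) contains more than the decay of the energy, which only measures the cell averages of $e$.

Let $\mathcal I_N$ denote nodal interpolation, and define

$$
\mathcal P_Nz=\Theta_N^{-1}\pi_N\mathcal I_N(\Theta z),\qquad E_N=\mathcal P_N-\pi_N,\qquad \mathcal E_N(t)=S_N(t)\pi_N-S(t).
$$

Since $(\mathcal I_Ne)'=\pi_Ne'$, we have $\mathcal A_N\mathcal P_N=\pi_N\mathcal A$ on $D(\mathcal A)$. Set $J=\operatorname{diag}(I_n,-I_n)$.

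**Lemma 2.** *We have $\mathcal A^*=J\Theta\mathcal A(J\Theta)^{-1}$, so $D(\mathcal A^*)=J\mathcal V\subset H^1$. The following estimates hold whenever their right-hand sides are defined.*

(a) $\|\mathcal P_Nz-z\|+\|E_Nz\|\le Ch\|\mathcal Az\|$ *and* $\|E_Nz\|\le C(h\|z\|+h^2\|\mathcal A^2z\|)$.

(b) $\|\mathcal E_N(t)z\|\le C\mathrm e^{-\alpha t/2}(h\|\mathcal Az\|+h^2\|\mathcal A^3z\|)$.

(c) $\big\|\int_0^\infty\mathcal E_N(t)f(t)\,dt\big\|\le C\big(h\|f\|_{W^{1,1}(0,\infty;X)}+h^2\|f\|_{W^{3,1}(0,\infty;X)}\big)$.

*Estimates* (b) *and* (c) *also hold with $\mathcal E_N^*,\mathcal A^*$ in place of $\mathcal E_N,\mathcal A$.*

**Lemma 3.** *Let $0<r\le3/2$, $\|z\|_r\le1$ and $\lambda\ge1$. Then $z=z_\lambda+z^\lambda$, with*

$$
\|z^\lambda\|\le C\lambda^{-r},\qquad\|\mathcal Az_\lambda\|\le C\lambda^{\max\{1-r,0\}},\qquad\|\mathcal A^3z_\lambda\|\le C\lambda^{3-r}.
$$

*The same holds if $\mathcal A$ is replaced by $\mathcal A^*$ here and in Definition 1.*

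## 4 Convergence rate of the gains

In this section, we compare $F_N-F$ with the error of the Gramian,

$$
\Delta_N=G_N\pi_N-G.
$$

The operators $\Delta_N$ are self-adjoint and uniformly bounded on $X$, and they do not depend on the actuator.

**Proposition 1.** *Let $B\in X^r$ with $0<r\le1$. Then, for $N\ge N_0$,*

$$
c\|\Delta_NB\|-Ch^r\le\|F_N-F\|\le C\|\Delta_NB\|+Ch^r.
$$

*The constants $c,C,N_0$ depend on $B$ only through a bound for $\|B\|_r$.*

*Proof.* By (3), $\Pi$ maps $D(\mathcal A)$ boundedly into $D(\mathcal A^*)$. Hence $F$ is bounded in the space of order $r$ associated with $\mathcal A^*$. In particular, $\hat F=\pi_NF$ satisfies $\|F-\hat F\|\le Ch^r$. Integrating (3) along $S$ gives $\Pi=G-\int_0^\infty S^*FF^*S\,dt$, so

$$
F=GB-\int_0^\infty S(t)^*F\phi(t)\,dt,\qquad \phi(t)=F^*S(t)B.\tag{6}
$$

*Consistency.* Define

$$
\hat\Pi=G_N-\int_0^\infty S_N^*\hat F\hat F^*S_N\,dt,\qquad\phi_N=\hat F^*S_NB_N,\qquad\delta=\hat\Pi B_N-\hat F.
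$$

From (6),

$$
\delta=\Delta_NB+(F-\hat F)-\int_0^\infty S_N^*\hat F(\phi_N-\phi)\,dt-\int_0^\infty\mathcal E_N^*F\phi\,dt.
$$

Split $B$ and $F$ by Lemma 3, using $\mathcal A$ and $\mathcal A^*$ respectively, with $\lambda=h^{-1/2}$. Then

$$
\phi_N-\phi=F^*\mathcal E_NB_\lambda+(\mathcal E_N^*F_\lambda)^*B^\lambda+(F^\lambda)^*\mathcal E_NB^\lambda,\tag{7}
$$

$$
F\phi=FF^*SB_\lambda+F_\lambda F^*SB^\lambda+F^\lambda F^*SB^\lambda.\tag{8}
$$

Note that $h\lambda^{1-r}=h^2\lambda^{3-r}\le h^r$ and $\|F^\lambda\|\|B^\lambda\|\le Ch^r$. Lemma 2(b) and (7) therefore give $\|\phi_N-\phi\|_{L^1}\le Ch^r$. In the integral of $\mathcal E_N^*F\phi$, we apply Lemma 2(c) to the first term of (8), Lemma 2(b) to the second, and Lemma 1 to the third. As a result,

$$
\|\delta-\Delta_NB\|\le Ch^r.\tag{9}
$$

*Stability.* It remains to show that $d=F_N-\hat F$ satisfies $\|d\|\asymp\|\delta\|$. With $Z=\Pi_N-\hat\Pi$, we have

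$$
d=ZB_N+\delta,\qquad \mathcal A_N^*Z+Z\mathcal A_N=dF_N^*+\hat Fd^*.
$$

The gains $F_N$ are bounded because $0\le\Pi_N\le G_N$. Lemma 1 gives $\|Z\|\le C\|d\|$, and so $\|\delta\|\le C\|d\|$. Conversely, eliminating $d$ gives

$$
(\mathcal A_N-B_N\hat F^*)^*Z+Z(\mathcal A_N-B_NF_N^*)=\delta F_N^*+\hat F\delta^*.
$$

Integration along the two closed loops yields $\|Z\|\le C\|\delta\|$, and hence $\|d\|\le C\|\delta\|$, provided that both satisfy $\int_0^\infty\|z\|^2dt\le C\|z(0)\|^2$. For the gain $F_N$, this follows from optimality.

For the gain $\hat F$, let $\Phi(s)=I+F^*(s-\mathcal A)^{-1}B$. Its inverse $I-F^*(s-\mathcal A+BF^*)^{-1}B$ is bounded and analytic for $\operatorname{Re}s\ge0$. Taking $z=y=(i\omega-\mathcal A)^{-1}Bu$ in (3) gives Kalman's inequality $|\Phi(i\omega)u|\ge|u|$. Thus $\|\Phi(s)^{-1}\|\le1$ in the half-plane. The control $u=-\hat F^*z$ of the model solves

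$$
u+\phi_N*u=-\hat F^*S_N(\cdot)z(0).
$$

Once $\|\phi_N-\phi\|_{L^1}\le\frac12$, the Laplace transform gives $\|u\|_{L^2}\le C\|z(0)\|$. Lemma 1 then gives the required bound on $z$. ∎

**Theorem 1.** *If $B\in X^r$ with $0<r\le3/2$, then*

$$
\|F_N-F\|\le Ch^{2r/3},
$$

*uniformly for $B$ in bounded subsets of $X^r$.*

*Proof.* For $z\in D(\mathcal A^3)$, write

$$
\Delta_Nz=\int_0^\infty\mathcal E_N^*\Theta Sz\,dt+\int_0^\infty S_N^*\pi_N\big(\Theta_N\mathcal E_Nz+(\Theta_N-\Theta)Sz\big)\,dt.
$$

Lemma 2 gives $\|\Delta_Nz\|\le C(h\|\mathcal Az\|+h^2\|\mathcal A^3z\|)$. Lemma 3 with $\lambda=h^{-2/3}$ then yields

$$
\|\Delta_NB\|\le Ch^{2r/3}\|B\|_r.\tag{10}
$$

Apply Proposition 1 with exponent $\min\{r,1\}$. ∎

**Remark 1.** If $0\ne B\in X^1$, then $F$ is a nonzero element of $J\mathcal V$, since $\Pi$ is injective. It is therefore not constant, and $h^{-1}\|F-\pi_NF\|$ has a positive limit. Thus $\|F_N-F\|\ge ch$, and regularity beyond $r=3/2$ brings no improvement.

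### 4.1 Physical parameters: exact multipliers.

**Assumption 1.** The matrix $\Theta$ is of class $C^2$ on $[0,\ell]$. The wave speeds $c_1(x),\dots,c_n(x)$, that is, the singular values of $\Theta_q^{1/2}A\Theta_p^{1/2}$, are distinct at every $x$.

Under this assumption, $\Theta_q^{1/2}A\Theta_p^{1/2}=O_q\Sigma O_p^\top$, with $\Sigma=\operatorname{diag}(c_j)$ and orthogonal $O_q,O_p$, all of class $C^2$. Put $T=\Theta_p^{1/2}O_p\Sigma^{-1/2}$. Define the characteristic variables $w=(w^+,w^-)$ and the matrix $U$ with $e=Uw$ by

$$
A^\top e^q=\tfrac1{\sqrt2}T^{-\top}(w^++w^-),\qquad e^p=\tfrac1{\sqrt2}T(w^+-w^-).
$$

Direct computation gives

$$
U^\top P_1U=J,\qquad U^\top\Theta^{-1}U=\Gamma:=\operatorname{diag}(\Sigma^{-1},\Sigma^{-1}).\tag{11}
$$

The uncontrolled system becomes

$$
\Gamma\dot w=Jw'+\Omega w,\qquad w^-(0)=w^+(0),\qquad w^+(\ell)=Rw^-(\ell).\tag{12}
$$

Here $\Omega=U^\top P_1U'$ is of class $C^1$ and is skew-symmetric by (11), while

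$$
R=(\hat K+I)^{-1}(\hat K-I),\qquad\hat K=T(\ell)^\top KT(\ell).
$$

The matrix $R$ is symmetric and $\|R\|<1$. We also set

$$
\tau=\operatorname{diag}(\tau_j)=\int_0^\ell\Sigma^{-1}dx,\qquad\vartheta(x)=\operatorname{diag}(\vartheta_\mu(x))=\int_0^xJ\Gamma.
$$

The $\tau_j$ are the travel times. The $2n$ functions $\sigma_\mu=\vartheta_\mu'$ are nonzero and distinct at every point.

**Definition 2.** The system *has an exact multiplier* if the unique solution $\Lambda$ of

$$
\hat K\Lambda+\Lambda\hat K=\tau+\hat K\tau\hat K\tag{13}
$$

is diagonal.

This always holds for $n=1$. Multiplication on both sides by $\hat K+I$ shows that (13) is equivalent to

$$
R(\Lambda+\tau)R=\Lambda-\tau.\tag{14}
$$

**Lemma 4.** *Suppose that Assumption 1 holds and that the system has an exact multiplier. Define*

$$
m=\operatorname{diag}(\Lambda,\Lambda)+\vartheta,\qquad \mathcal M=\Theta U^{-\top}m\Gamma U^{-1}\Theta.
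$$

*Then $\mathcal M(x)>0$ for $x<\ell$, and $G-\mathcal M$ is bounded from $X$ into $H^1$. Moreover,*

$$
\|(I-\pi_N)G-\mathcal M(I-\pi_N)\|\le Ch.\tag{15}
$$

For the patch actuators $B_\xi=v\mathbf 1_{(0,\xi)}$, with gains $F(\xi)$ and $F_N(\xi)$, we measure the error by

$$
\operatorname{err}_N(v)=\Big(\frac1\ell\int_0^\ell\|F_N(\xi)-F(\xi)\|^2d\xi\Big)^{1/2}.
$$

**Theorem 2.** *Suppose that Assumption 1 holds and that the system has an exact multiplier.*

(a) *If $B\in X^r$ with $0<r\le1$, then $\|F_N-F\|\le Ch^r$, uniformly on bounded subsets of $X^r$.*

(b) *For every $v\ne0$, $\operatorname{err}_N(v)\asymp h^{1/2}$.*

*Proof.* (a) Let $z=S_N(t)z_0$ and $y=S_N(t)y_0$ have efforts $e$ and $f$. The functions $\tilde z=\Theta^{-1}e$ and $\tilde y=\Theta^{-1}f$ lie in $D(\mathcal A)$, with $\mathcal A\tilde z=\dot z$ and $\mathcal A\tilde y=\dot y$. The Lyapunov equation of $G$ gives

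$$
\langle G\dot z,\tilde y\rangle+\langle G\tilde z,\dot y\rangle+\langle\tilde z,f\rangle=0.
$$

Subtract this from $\frac d{dt}\langle Gz,y\rangle+\langle\Theta_Nz,y\rangle$, use $\langle\Theta_Nz,y\rangle=\langle z,f\rangle$, and integrate. We obtain

$$
\langle(G_N-G)z_0,y_0\rangle=\int_0^\infty\Big(\langle G\dot z,y-\tilde y\rangle+\langle z-\tilde z,f\rangle+\langle z-\tilde z,G\dot y\rangle\Big)dt.\tag{16}
$$

With $\varepsilon_N=\Theta^{-1}-\Theta_N^{-1}=O(h)$, we have

$$
\tilde z-z=(I-\pi_N)\Theta_N^{-1}e+\varepsilon_Ne,
$$

and likewise for $y$. Also, $\|e\|_{H^1}\le C\|\dot z\|$, and (15) gives $\|(I-\pi_N)Gg\|\le Ch\|g\|$ for $g\in X_N$. Hence the first two integrands in (16) are bounded by $Ch\|\dot z\|\|f\|$. For the third, the inverse inequality $h\|f'\|\le C\|f\|$ gives

$$
|\langle(I-\pi_N)\Theta_N^{-1}e,G\dot y\rangle|\le Ch\|\dot z\|\cdot h\|\dot y\|\le Ch\|\dot z\|\|f\|.
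$$

The remaining part is integrated by parts:

$$
\int_0^\infty\langle\varepsilon_Ne,G\dot y\rangle\,dt=-\langle\varepsilon_Ne|_{t=0},Gy_0\rangle-\int_0^\infty\langle\varepsilon_N\dot e,Gy\rangle\,dt.
$$

Now $\dot e$ is the effort of $\dot z=S_N(t)\mathcal A_Nz_0$. Applying (5) to $f$ and $\dot e$ bounds (16) by $Ch\|\mathcal A_Nz_0\|\|y_0\|$. Together with (15), this proves $\|\Delta_Nz_0\|\le Ch\|\mathcal A_Nz_0\|$.

For $b\in D(\mathcal A)$, take $z_0=\mathcal P_Nb$. Lemma 2(a) gives $\|\Delta_Nb\|\le Ch\|\mathcal Ab\|$. Definition 1 with $t=h$ then gives $\|\Delta_NB\|\le Ch^r\|B\|_r$, and Proposition 1 applies.

(b) The upper bound is (a) with $r=1/2$. For the lower bound, insert (8) into (6), now with $\lambda=h^{-2/3}$. The first two terms of (8) give integrals of norm at most $C\lambda^{1/2}$ in $D(\mathcal A^*)$, the first after an integration by parts in time. The third gives an integral of norm at most $C\lambda^{-1}$ in $X$. By (15),

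$$
\|F_N-F\|\ge\|(I-\pi_N)F\|\ge\|\mathcal M(I-\pi_N)B_\xi\|-Ch^{2/3}.
$$

For $\xi\le\ell/2$, the last norm is at least $c\sqrt{hs(1-s)}$, where $s$ is the fractional part of $\xi/h$. Integration in $\xi$ completes the proof. ∎

### 4.2 Systems without an exact multiplier.

At frequency $\omega$, the scheme produces a phase error of order $h^2\omega^3$, which depends on the wave speed. The energy of one wave does not detect its phase. However, the damper can combine waves of different speeds, and the Gramian may then detect the difference of their phases. We therefore examine frequencies of order $h^{-2/3}$, under Assumption 1.

Let $Y$ be $L^2(0,\ell;\mathbb C^{2n})$ with inner product $(a,b)=\int b^*\Gamma a\,dx$. Define the wave packets

$$
W_\omega a=\Theta^{-1}U\mathrm e^{i\omega\vartheta}a,\qquad\text{so that}\qquad\langle\Theta W_\omega a,W_\omega b\rangle=(a,b).
$$

On the $H^1$ functions satisfying the boundary conditions in (12), set

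$$
\mathcal L_0a=\Gamma^{-1}Ja',\qquad\mathcal L_1=\mathcal L_0+i\Gamma^2.
$$

Both operators generate contraction semigroups on $Y$. These are exponentially stable: since $\|R\|<1$, the functional $V=(\mathrm e^{\epsilon\vartheta}a,a)$ satisfies $\dot V\le-\epsilon V$ for small $\epsilon>0$. Hence there are unique bounded operators $\mathcal G_0,\mathcal G_1$ with

$$
(\mathcal G_k\mathcal L_ka,b)+(\mathcal G_ka,\mathcal L_kb)=-(a,b),\qquad a,b\in D(\mathcal L_0),\quad k=0,1.\tag{17}
$$

Call a sequence of pairs $(N,\omega)$ *admissible* if $N\to\infty$, $h^2\omega^3\to12$ and $\mathrm e^{i\omega\tau}\to I$. By almost periodicity [8], for each $\epsilon>0$, every interval of some fixed length contains an $\omega$ with $\|\mathrm e^{i\omega\tau}-I\|\le\epsilon$. In particular, admissible sequences exist.

**Lemma 5.** *Let $a,b\in Y$. Along every admissible sequence,*

$$
\langle GW_\omega a,W_\omega b\rangle\to(\mathcal G_0a,b),\qquad\langle G_N\pi_NW_\omega a,W_\omega b\rangle\to(\mathcal G_1a,b).\tag{18}
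$$

*Moreover, for $v\in\mathbb R^{2n}$, $1\le\mu\le2n$ and real $\chi\in C_c^\infty(0,\ell)$,*

$$
\langle\Delta_NW_\omega a,\chi\mathrm e^{i\omega\vartheta_\mu}v\rangle\to\int_0^\ell[(\mathcal G_1-\mathcal G_0)a]_\mu\,[U^\top v]_\mu\,\chi\,dx.\tag{19}
$$

**Lemma 6.** *If $\mathcal G_0=\mathcal G_1$, then the system has an exact multiplier.*

**Theorem 3.** *Suppose that Assumption 1 holds and that the system has no exact multiplier.*

(a) *For every $r\in(0,3/2)$ with $r\ne1$, there is a real single-input actuator $B\in X^r$ such that*

$$
\limsup_{N\to\infty}h^{-2r/3}\|F_N-F\|>0.
$$

*The exponent in Theorem 1 cannot be increased for any $r\in(0,3/2]$.*

(b) *If every component of $U(x)^\top v$ is nonzero almost everywhere, then $\operatorname{err}_N(v)\asymp h^{1/3}$.*

*Proof.* By Lemma 6, there is $a\in C_c^\infty(0,\ell;\mathbb C^{2n})$ with $(\mathcal G_1-\mathcal G_0)a\ne0$.

(a) By (18), there is an admissible sequence $(N_k,\omega_k)$ for which $z_k=W_{\omega_k}a$ satisfies $\|\Delta_{N_k}z_k\|\ge c$. Also, $\|\mathcal A^jz_k\|\le C\omega_k^j$ for $j=0,1,2$. Pass to a subsequence with $\omega_{k+1}\ge2\omega_k$, and put

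$$
B=\sum_k\omega_k^{-r}z_k.
$$

For $r<1$, truncation at $\omega_k\le1/t$ in Definition 1 shows that $B\in X^r$. For $r>1$, apply the same argument to $\mathcal AB$.

Each fixed partial sum lies in $X^{3/2}$. By (10), its image under $\Delta_N$ is $O(h)=o(h^{2r/3})$. We can therefore choose the subsequence inductively, so sparse that the terms before and after the $k$-th together contribute at most $\frac c2\omega_k^{-r}$ to $\|\Delta_{N_k}B\|$. Then

$$
\|\Delta_{N_k}B\|\ge\tfrac c2\,\omega_k^{-r}\asymp N_k^{-2r/3}.
$$

The real or the imaginary part of $B$ satisfies such a bound along a subsequence. Since $\min\{r,1\}>2r/3$, Proposition 1 transfers it to the gains. Sharpness of the exponent for $r=1$ follows by letting $r$ decrease to $1$. For $r=3/2$, it follows from Remark 1.

(b) The upper bound follows from Theorem 1. Choose $\mu$ and $\chi$ so that the limit in (19) is nonzero, and put $\varphi_\omega=\chi\mathrm e^{i\omega\vartheta_\mu}$. Since (19) holds along every admissible sequence, there are $c,\epsilon>0$ such that, for large $N$,

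$$
|\langle\Delta_NW_\omega a,\varphi_\omega v\rangle|\ge c\quad\text{whenever}\quad|h^2\omega^3-12|\le\epsilon,\quad\|\mathrm e^{i\omega\tau}-I\|\le\epsilon.\tag{20}
$$

We have $\varphi_\omega v=-\int_0^\ell\varphi_\omega'(\xi)B_\xi\,d\xi$ and $\|\varphi_\omega'\|\le Ch^{-2/3}$. By the Cauchy–Schwarz inequality, each frequency in (20) satisfies

$$
\int_0^\ell|\langle W_\omega a,\Delta_NB_\xi\rangle|^2d\xi\ge ch^{4/3}.
$$

The first condition in (20) defines an interval of length of order $h^{-2/3}$. Hence there are at least $ch^{-2/3}$ such frequencies $\omega_k$ at mutual distance at least $1$.

For frequencies separated in this way and a bounded interval $I$, the Plancherel–Pólya inequality [20] states that $\sum_k|\int_Ig(s)\mathrm e^{i\omega_ks}ds|^2\le C_I\|g\|_{L^2}^2$. The substitution $s=\vartheta_\nu(x)$ in each component gives $\sum_k|\langle W_{\omega_k}a,y\rangle|^2\le C\|y\|^2$ for all $y\in X$. Summing over $k$, we obtain

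$$
\int_0^\ell\|\Delta_NB_\xi\|^2d\xi\ge ch^{2/3}.
$$

Proposition 1 with $r=1/2$ completes the proof. ∎

**Remark 2.** Under Assumption 1, an exact multiplier exists if and only if $\Pi$ is a compact perturbation of a multiplication operator. Indeed, $G-\Pi=\int_0^\infty S^*FF^*S\,dt$ is compact, so one direction follows from Lemma 4. In the other direction, $W_\omega a$ tends weakly to zero, so (18) and the Riemann–Lebesgue lemma show that $\mathcal G_0$ is multiplication by a diagonal matrix. It commutes with $\Gamma^2$, hence equals $\mathcal G_1$, and Lemma 6 applies.

### 4.3 Example: the piezoelectric beam

The beam of [17, Section 4.2] has $n=2$, $K=\operatorname{diag}(k_1,k_2)>0$, and

$$
A=\begin{bmatrix}1&0\\-\gamma&1\end{bmatrix},\qquad\Theta_q=\theta(x)\operatorname{diag}(\alpha_0,\beta_0),\qquad\Theta_p=\theta(x)^{-1}\operatorname{diag}(\rho_0^{-1},\mu_0^{-1}).
$$

Let $\gamma\ne0$, let the other material constants be positive, and let $\theta$ be any positive $C^2$ profile. The matrix $\Theta_p^{1/2}A^\top\Theta_qA\Theta_p^{1/2}$ is constant and has nonzero off-diagonal entries. Thus Assumption 1 holds, and $O_p$ has no zero entry. In particular, a mechanical force, $v=(0,0,1,0)^\top$, satisfies the hypothesis on $v$ in Theorem 3(b).

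Write $\hat K=(\hat k_{jk})$. For $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$, equation (13) reads

$$
2\hat k_{11}\Lambda_1=\tau_1(1+\hat k_{11}^2)+\tau_2\hat k_{12}^2,\qquad2\hat k_{22}\Lambda_2=\tau_2(1+\hat k_{22}^2)+\tau_1\hat k_{12}^2,
$$

$$
\hat k_{12}\big(\Lambda_1+\Lambda_2-\tau_1\hat k_{11}-\tau_2\hat k_{22}\big)=0.
$$

The entry $\hat k_{12}$ is a nonzero multiple of $k_1/\rho_0-k_2/\mu_0$. Eliminating $\Lambda_1$ and $\Lambda_2$, we find that the beam has an exact multiplier if and only if

$$
\frac{k_1}{\rho_0}=\frac{k_2}{\mu_0}\qquad\text{or}\qquad\det\hat K=\frac{\tau_1\hat k_{22}+\tau_2\hat k_{11}}{\tau_1\hat k_{11}+\tau_2\hat k_{22}}.\tag{21}
$$

By homogeneity, the second equation defines a curve that meets each ray of the open positive quadrant exactly once. For a force patch, Theorems 2 and 3 give

$$
\operatorname{err}_N(v)\asymp\begin{cases}h^{1/2},&\text{if (21) holds},\\h^{1/3},&\text{otherwise}.\end{cases}
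$$

For instance, let $\ell=\alpha_0=\beta_0=\rho_0=\mu_0=1$ and $\gamma=3/2$, so that the speeds are $2$ and $1/2$. With $\kappa_j=k_j/\theta(1)$, condition (21) becomes

$$
\kappa_1=\kappa_2\qquad\text{or}\qquad4(\kappa_1+\kappa_2)=\kappa_1\kappa_2(4\kappa_1+13\kappa_2).
$$

The model is uniformly exponentially stable for every $k_1,k_2>0$, but the order of its LQ gains depends on their values.

## 5 Application to controller design

The preceding estimates also bound the loss of performance and the pointwise error of the computed controller.

**Proposition 2.** *Let $\Theta$ be Lipschitz and $B\in X^r$, with $0<r\le3/2$. For large $N$, the feedback $u=-F_N^*z$ exponentially stabilizes (1)–(2), and its cost exceeds the optimal cost by at most $C\|F_N-F\|^2\|z(0)\|^2$. If $r\ge1$, then $F$ is continuous and*

$$
\|F_N-F\|_{L^\infty}\le Ch^{-1/2}\|F_N-F\|+Ch^{1/2}\le Ch^{1/6}.
$$

*Proof.* By Theorem 1, $\mathcal A-BF_N^*$ is a small bounded perturbation of $\mathcal A-BF^*$, so it is exponentially stable uniformly in large $N$. Completing the square with (3) shows that the excess cost equals $\int_0^\infty|(F_N-F)^*z|^2dt$. If $r\ge1$, then $F\in H^1$, so $\|F-\pi_NF\|_{L^\infty}\le Ch^{1/2}$. Finally, apply $\|g\|_{L^\infty}\le h^{-1/2}\|g\|$, valid on $X_N$, to $F_N-\pi_NF$. ∎

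Consider the wave equation of [17, Section 5]. Its cost has integrand $20\mathcal H+10^{-3}u^2$, and its actuator is $b(x)=3\cdot10^4x^2(x-0.1)^2\mathbf 1_{(0,0.1)}(x)$. After scaling, $B=100(0,b)^\top\in X^1$. Since $n=1$, Theorem 2, Remark 1 and Proposition 2 give

$$
\|F_N-F\|\asymp h,\qquad\|F_N-F\|_{L^\infty}=O(h^{1/2}),
$$

with an excess cost of $O(h^2)$.

The gains displayed in [17] are the coefficients of the nodal efforts in the feedback law, divided by $h$. Up to the scaling of $u$, such a coefficient at an interior node is the mean of $\Theta_N^{-1}F_N$ over the two adjacent cells. These values therefore converge, uniformly over the interior nodes, to the continuous function $\Theta^{-1}F$.

## Appendix

### A.1 Proof of Lemma 1.

We use the multiplier method of [16, 17] with an exponential weight, as in [9]. Let $z_k$ and $H_k$ be the values of $z$ and $\Theta_N^{-1}$ on cell $k$, and let $e_k=e(x_k)$. The uncontrolled model is

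$$
z_k=\tfrac12H_k(e_{k-1}+e_k),\qquad h\dot z_k=P_1(e_k-e_{k-1}).
$$

Hence

$$
\frac d{dt}\big(hz_k^*P_1^{-1}z_k\big)=e_k^*H_ke_k-e_{k-1}^*H_ke_{k-1}.
$$

Put $\rho_k=\mathrm e^{\beta x_k}$. Since $H_{k+1}-H_k=O(h)$, we can fix $\beta$, independently of $N$, so that $\rho_{k+1}H_{k+1}-\rho_kH_k\ge hI$. Then $V=h\sum_k\rho_kz_k^*P_1^{-1}z_k$ satisfies

$$
|V|\le C\|z\|^2,\qquad\dot V\le C|e_N|^2-c|e_0|^2-h\sum_{k=1}^{N-1}|e_k|^2.
$$

By (2),

$$
\frac d{dt}\langle\Theta_Nz,z\rangle=-2(e_N^p)^*Ke_N^p\le-c|e_N|^2.
$$

Adding a large multiple of the energy to $V$ gives a functional equivalent to $\|z\|^2$, with derivative at most $-c\|e\|^2$. Since $\|z\|\le C\|e\|$, this proves (5) and the uniform decay.

For the continuous system, the same computation with $V=\int\mathrm e^{\beta x}z^*P_1^{-1}z\,dx$ gives a derivative at most $-c(\|e\|^2+|e(0)|^2+|e(\ell)|^2)$. ∎

### A.2 Proof of Lemma 2.

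For $e,f\in\mathcal V$, we have $\langle JP_1e',f\rangle=\langle e,JP_1f'\rangle$. Indeed, $JP_1$ is skew-symmetric, and the boundary term $(f^q)^*Ae^p-(f^p)^*A^\top e^q$ vanishes by (2). Thus $J\Theta\mathcal A$ is symmetric and boundedly invertible, hence self-adjoint. The same identity shows that $J\Theta_N\mathcal A_N$ is self-adjoint. Consequently,

$$
\mathcal E_N(t)^*=J\Theta\,\mathcal E_N(t)(J\Theta)^{-1}+O(h\mathrm e^{-\alpha t}),
$$

and the adjoint estimates follow from (b) and (c).

(a) With $e=\Theta z$,

$$
E_Nz=\Theta_N^{-1}\pi_N(\mathcal I_Ne-e)+\pi_N(\Theta_N^{-1}-\Theta^{-1})e.\tag{22}
$$

Use $\|\mathcal I_Ne-e\|\le Ch^j\|e\|_{H^j}\le Ch^j\|\mathcal A^jz\|$ for $j=1,2$, and $\|z-\pi_Nz\|\le Ch\|z\|_{H^1}$.

(b) The function $\zeta=\mathcal P_NS(t)z$ solves $\dot\zeta=\mathcal A_N\zeta+E_NS(t)\mathcal Az$. The estimate follows from Duhamel's formula, Lemma 1 and (a).

(c) Put $y(t)=\int_0^\infty S(s)f(t+s)\,ds$. Then $\|y^{(j)}\|_{L^1}\le C\|f^{(j)}\|_{L^1}$ for $j\le3$, and integration by parts gives $\mathcal Ay^{(j)}=-y^{(j+1)}-f^{(j)}$ for $j\le2$. The function $\zeta=\mathcal P_Ny$ solves $-\dot\zeta=\mathcal A_N\zeta+\pi_Nf-E_N\dot y$. Therefore

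$$
\int_0^\infty\mathcal E_Nf\,dt=\mathcal P_Ny(0)-y(0)+\int_0^\infty S_NE_N\dot y\,dt.
$$

By (a), the first difference is bounded by $Ch\|f\|_{W^{1,1}}$. Next, write $\dot y=g-\mathcal A^{-1}\dot f$, where $g=-\mathcal A^{-1}\ddot y$ and $\mathcal A^2g=y^{(3)}+\ddot f$. The two estimates in (a) give

$$
\|E_N\dot y\|\le Ch(\|\dot y\|+\|\dot f\|)+Ch^2(\|y^{(3)}\|+\|\ddot f\|).
$$

Integration proves (c). ∎

### A.3 Proof of Lemma 3.

The operators $Q=\lambda(\lambda-\mathcal A)^{-1}$ are uniformly bounded, and $\mathcal AQ=\lambda(Q-I)$. Definition 1 with $t=1/\lambda$ gives

$$
\|(I-Q)z\|\le C\lambda^{-\min\{r,1\}},\qquad\|(I-Q)^2z\|\le C\lambda^{-r}.
$$

For $r>1$, the second bound uses $(I-Q)^2z=-\lambda^{-1}Q(I-Q)\mathcal Az$. Set $z_\lambda=Q^3(4-3Q)z$. The claims follow from

$$
z-z_\lambda=(I+2Q+3Q^2)(I-Q)^2z,\qquad\mathcal A^jz_\lambda=\lambda^j(Q-I)^jQ^{3-j}(4-3Q)z.
$$

The proof for $\mathcal A^*$ is identical. ∎

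### A.4 Proof of Lemma 4.

By (14), $\Lambda-\tau=2\sum_{k\ge1}R^k\tau R^k\ge0$. Hence $m(x)>0$, and so $\mathcal M(x)>0$, for $x<\ell$.

Let $z,y\in D(\mathcal A)$ be real, and let $w,\tilde w$ be the corresponding solutions of (12). Since $m'J=\Gamma$,

$$
\frac d{dt}\int\tilde w^\top m\Gamma w\,dx=\big[\tilde w^\top mJw\big]_0^\ell-\int\tilde w^\top\Gamma w\,dx+\int\tilde w^\top(m\Omega-\Omega m)w\,dx.
$$

The boundary term vanishes by (12) and (14). Integration in time gives

$$
\langle(G-\mathcal M)z,y\rangle=\int_0^\infty\!\!\int_0^\ell\tilde w^\top(m\Omega-\Omega m)w\,dx\,dt.
$$

This identity extends to $y\in X$ by density. Replacing $y$ by $\mathcal Ay$ replaces $\tilde w$ by $\partial_t\tilde w$.

The matrix $m\Omega-\Omega m$ is of class $C^1$ and has zero diagonal. For $\mu\ne\nu$, equation (12) gives the transversality identity, familiar from compensated compactness [19],

$$
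(\sigma_\nu-\sigma_\mu)\,w_\mu\partial_t\tilde w_\nu=\partial_x(w_\mu\tilde w_\nu)-\sigma_\mu\partial_t(w_\mu\tilde w_\nu)+O(|w||\tilde w|).
$$

Divide by $\sigma_\nu-\sigma_\mu$, substitute, and integrate by parts in $x$ and $t$. Lemma 1 bounds the interior and boundary terms, so

$$
|\langle(G-\mathcal M)z,\mathcal Ay\rangle|\le C\|z\|\|y\|.
$$

Thus $G-\mathcal M$ maps $X$ boundedly into $D(\mathcal A^*)\subset H^1$. Since $\|\pi_N\mathcal M-\mathcal M\pi_N\|\le Ch$, estimate (15) follows. ∎

### A.5 Proof of Lemma 5.

All remainders below are measured in $L^2$. Note that $h\omega\to0$. By density of smooth functions, $(I-\pi_N)W_\omega g\to0$ for every fixed $g\in Y$. By uniform boundedness, it suffices to consider $a,b\in D(\mathcal L_0)$.

*The continuous system.* Define $z_\omega=W_\omega a_\omega$ by $(\mathcal A-i\omega)z_\omega=W_\omega\mathcal L_0a$. Exponential stability shows that $a_\omega$ is bounded in $Y$. By (12),

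$$
Ja_\omega'+\mathrm e^{-i\omega\vartheta}\Omega\mathrm e^{i\omega\vartheta}a_\omega=Ja',
$$

$$
a_\omega^-(0)=a_\omega^+(0),\qquad a_\omega^+(\ell)=\mathrm e^{-i\omega\tau}R\mathrm e^{-i\omega\tau}a_\omega^-(\ell).
$$

Hence $a_\omega$ is bounded in $H^1$. The oscillating matrix tends weakly to zero, because $\Omega$ has zero diagonal and the $\sigma_\mu$ are distinct. Every uniform subsequential limit $\tilde a$ therefore lies in $D(\mathcal L_0)$ and satisfies $\mathcal L_0\tilde a=\mathcal L_0a$. It follows that $a_\omega\to a$, and

$$
z_\omega=W_\omega a+o(1),\qquad(\mathcal A-i\omega)z_\omega=W_\omega\mathcal L_0a.\tag{23}
$$

*The model.* On $D(\mathcal A)$, we have

$$
(\mathcal A_N-i\omega)\mathcal P_N=\pi_N(\mathcal A-i\omega)-i\omega E_N.\tag{24}
$$

Let $e=\Theta z_\omega$. On cell $k$, with midpoint $\bar x$, integration by parts gives

$$
\pi_N(\mathcal I_Ne-e)=\frac1h\int(x-\bar x)e'\,dx,\qquad\int(x-\bar x)z_\omega\,dx=\int\frac{(x-x_{k-1})(x_k-x)}2\,z_\omega'\,dx.
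$$

The last weight has mean $h^2/12$. Moreover,

$$
e'=i\omega P_1^{-1}z_\omega+O(1),\qquad z_\omega'=i\omega\big(\pi_NW_\omega J\Gamma a+o(1)\big),
$$

and $\Theta^{-1}P_1^{-1}W_\omega=W_\omega J\Gamma$ by (11). Substitution in (22) yields

$$
E_Nz_\omega=-\frac{h^2\omega^2}{12}\big(W_\omega\Gamma^2a+o(1)\big)+O(h).
$$

By (24) and Lemma 2(a), $\zeta_\omega=\mathcal P_Nz_\omega$ satisfies

$$
\zeta_\omega=W_\omega a+o(1),\qquad(\mathcal A_N-i\omega)\zeta_\omega=W_\omega\mathcal L_1a+o(1).\tag{25}
$$

*The Gramians.* The forms in (18) are uniformly bounded on the separable space $Y$. Every subsequence thus has a further subsequence along which they converge to bounded forms. The Lyapunov equations of $G$ and $G_N$ are unchanged when $i\omega$ is subtracted from the generators. Insert (23) and (25), for $a$ and for $b$, into these equations. The limit forms solve (17), and uniqueness proves (18).

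Finally, write $\chi\mathrm e^{i\omega\vartheta_\mu}v=\sum_\nu g_\nu$, where

$$
g_\nu=\chi\,[\Gamma^{-1}U^\top v]_\nu\,\mathrm e^{i\omega\vartheta_\mu}\Theta^{-1}U_\nu
$$

and $U_\nu$ is column $\nu$ of $U$. The term $g_\mu$ has the form $W_\omega b$ with fixed $b$, and by (18) it produces the limit in (19). For $\nu\ne\mu$, put

$$
y=\frac{g_\nu}{i\omega(\sigma_\mu/\sigma_\nu-1)}.
$$

Then $\|\mathcal A^jy\|\le C\omega^{j-1}$ for $j=0,1,2$, and $(\mathcal A-i\omega)y=g_\nu+o(1)$. Lemma 2(a) and (24) give $\mathcal P_Ny\to0$ and $(\mathcal A_N-i\omega)\mathcal P_Ny=g_\nu+o(1)$. Apply the Lyapunov equations to the pairs $(z_\omega,y)$ and $(\zeta_\omega,\mathcal P_Ny)$. We obtain $\langle GW_\omega a,g_\nu\rangle\to0$ and $\langle G_N\pi_NW_\omega a,g_\nu\rangle\to0$, which proves (19). ∎

### A.6 Proof of Lemma 6.

Subtracting the two equations (17) shows that $\mathcal G:=\mathcal G_0$ commutes with $\Gamma^2$.

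Unfold each pair of characteristics by setting $\mathsf a_j(\tau_j\pm\vartheta_j(x))=a_j^\pm(x)$. This identifies $Y$ with $\bigoplus_jL^2(0,2\tau_j)$, and $\mathcal L_0$ with $\partial_s$ under the boundary condition $(\mathsf a_j(2\tau_j))_j=R\,\mathsf a(0)$. The operator $\Gamma^2$ becomes multiplication by $\mathsf c_j(s)^{-2}$. Here the unfolded speed satisfies $\mathsf c_j(s)=\mathsf c_j(2\tau_j-s)$ and $\int_0^{2\tau_j}\mathsf c_j\,ds=2\ell$.

*The off-diagonal blocks vanish.* Extend the initial value $\mathsf a$ by zero, and let $\mathsf T$ delay component $j$ by $2\tau_j$. The trace of the solution at $s=0$ is $y=\sum_{k\ge0}(\mathsf TR)^k\mathsf a$. This series converges in operator norm on $L^2(\mathbb R;\mathbb C^n)$. Differentiating $\sum_j\int s|\mathsf a_j|^2ds$ along the solution gives

$$
(\mathcal G\mathsf a,\mathsf a)=\sum_j\int_0^{2\tau_j}s|\mathsf a_j|^2ds+2\int_0^\infty y^*R\tau Ry\,dt.\tag{26}
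$$

Thus, for $j\ne k$, the block $\mathcal G_{jk}$ is a norm limit of linear combinations of truncated translations

$$
\mathsf S_\nu:L^2(0,2\tau_k)\to L^2(0,2\tau_j),\qquad(\mathsf S_\nu f)(s)=f(s+\nu).
$$

Since $\mathrm e^{-i\eta s}\mathsf S_\nu\mathrm e^{i\eta s}=\mathrm e^{i\eta\nu}\mathsf S_\nu$, the function $\eta\mapsto\mathrm e^{-i\eta s}\mathcal G_{jk}\mathrm e^{i\eta s}$ is almost periodic. Its Fourier–Bohr coefficient at $\nu$, that is, its mean against $\mathrm e^{-i\eta\nu}$, is a multiple of $\mathsf S_\nu$. An almost periodic function with vanishing coefficients is zero [8]. If $\mathcal G_{jk}\ne0$, one of these coefficients is therefore nonzero.

The relation $\mathsf c_j^{-2}\mathcal G_{jk}=\mathcal G_{jk}\mathsf c_k^{-2}$ passes to that coefficient. Hence

$$
\mathsf c_j(s)=\mathsf c_k(s+\nu)\quad\text{on the nonempty interval}\quad I=(0,2\tau_j)\cap(-\nu,2\tau_k-\nu).
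$$

The two waves thus cover the same distance $d=\int_I\mathsf c_j\,ds$ during $I$ and $I+\nu$. If one of these intervals is a whole round trip, then $d=2\ell$, and both are whole round trips. Otherwise, each shares an endpoint with its own round trip. In either case, the symmetry of $\mathsf c_j$ and $\mathsf c_k$ shows that both waves, starting from the damper, cover the distance $d$ in the same time $|I|$. This is impossible, because $c_j-c_k$ has a strict constant sign. So $\mathcal G$ is block diagonal.

*The diagonal blocks are multipliers.* Suppose that row $j$ of $R$ has a nonzero off-diagonal entry. Then every $f\in H^1(0,2\tau_j)$ is component $j$ of some element of $D(\mathcal L_0)$. Testing (17) with functions compactly supported in component $j$ gives

$$
\big((\mathcal G_{jj}-s)f\big)'=(\mathcal G_{jj}-s)f'.
$$

Every real exponential $\mathrm e^{\lambda s}$ is therefore an eigenfunction of the self-adjoint operator $\mathcal G_{jj}-s$. No two of them are orthogonal, so they share one eigenvalue. Their span is dense, and hence $\mathcal G_{jj}=s+d_j$ for a real constant $d_j$.

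If row $j$ has no such entry, component $j$ decouples, since $R$ is symmetric. Then (26) gives the same conclusion, with $d_j=2\tau_jR_{jj}^2/(1-R_{jj}^2)$.

With $\mathsf D=\operatorname{diag}(d_j)$, integration by parts in (17) now yields $R(2\tau+\mathsf D)R=\mathsf D$. The diagonal matrix $\Lambda=\tau+\mathsf D$ solves (14), completing the proof. ∎

## References

[1] A. K. Aydın, *A propagation condition for uniform boundary observability of semi-discrete wave equations in one dimension*, arXiv:2612.47355.

[2] H. T. Banks, K. Ito, and C. Wang, *Exponentially stable approximations of weakly damped wave equations*, in Internat. Ser. Numer. Math. 100, Birkhäuser, 1991, pp. 1–33.

[3] R. Baruah, P. Danumjaya, A. Kumar, and A. K. Pani, *Uniform exponential decay property of a fully discrete FD approximation to variable coefficients 1-d wave equation with boundary damping*, arXiv:2612.47755.

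[4] P. Brenner, V. Thomée, and L. B. Wahlbin, *Besov Spaces and Applications to Difference Methods for Initial Value Problems*, Lecture Notes in Math. 434, Springer, 1975.

[5] J. A. Burns and J. Cheung, *Optimal convergence rates for Galerkin approximation of operator Riccati equations*, Numer. Methods Partial Differential Equations, 38 (2022).

[6] C. Castro and S. Micu, *Boundary controllability of a linear semi-discrete 1-D wave equation derived from a mixed finite element method*, Numer. Math., 102 (2006), pp. 413–462.

[7] J. Cheung, *On the approximation of operator-valued Riccati equations in Hilbert spaces*, J. Math. Anal. Appl. (2025).

[8] C. Corduneanu, *Almost Periodic Functions*, 2nd ed., Chelsea, 1989.

[9] J.-M. Coron, G. Bastin, and B. d'Andréa-Novel, *Dissipative boundary conditions for one-dimensional nonlinear hyperbolic systems*, SIAM J. Control Optim., 47 (2008), pp. 1460–1498.

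[10] R. F. Curtain and H. Zwart, *An Introduction to Infinite-Dimensional Linear Systems Theory*, Springer, 1995.

[11] J. S. Gibson, *The Riccati integral equations for optimal control problems on Hilbert spaces*, SIAM J. Control Optim., 17 (1979).

[12] K. Ito, *Strong convergence and convergence rates of approximating solutions for algebraic Riccati equations in Hilbert spaces*, in Distributed Parameter Systems, Springer, 1987.

[13] M. Kroller and K. Kunisch, *Convergence rates for the feedback operators arising in the linear quadratic regulator problem governed by parabolic equations*, SIAM J. Numer. Anal., 28 (1991).

[14] J. Liu and B.-Z. Guo, *A new semidiscretized order reduction finite difference scheme for uniform approximation of one-dimensional wave equation*, SIAM J. Control Optim., 58 (2020).

[15] P. A. Markowich, P. Pietra, and C. Pohl, *Numerical approximation of quadratic observables of Schrödinger-type equations in the semi-classical limit*, Numer. Math., 81 (1999).

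[16] L. A. Mora and K. Morris, *Exponential decay rate of linear port-Hamiltonian systems: a multiplier approach*, IEEE Trans. Automat. Control, 69 (2024).

[17] L. Mora and K. Morris, *A Mixed-FEM approximation with uniform conservation of the exponential stability for a class of anisotropic port-Hamiltonian system and its application to LQ control*, arXiv:2503.16388.

[18] K. A. Morris, *Controller Design for Distributed Parameter Systems*, Springer, 2020.

[19] L. Tartar, *Compensated compactness and applications to partial differential equations*, in Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV, Pitman, 1979.

[20] R. M. Young, *An Introduction to Nonharmonic Fourier Series*, Academic Press, 1980.
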